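# PENALIZED REGRESSION WITH LEARNED LOSS FUNCTIONS AND VARIABLE SELECTION BY VOTING AT THE OPTIMAL SIGNAL STRENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study variable selection in a linear model with a deterministic design, $n$ observations and $p$ predictors, of which $q$ are relevant. Dai, Müller and Carroll proved that voting among penalized estimators is consistent if at least half of the loss functions suit the error distribution and the smallest signal is of larger order than $(q/n)^{1/2}$. We let every voter learn its own convex loss and apply it to a randomly symmetrized design. For an arbitrary unknown error distribution $F$, and for $q$ up to order $n/\log p$, the vote then recovers signals of size $q^{-1/2}\omega_F(q\log p/n)$, up to constants, where $\omega_F$ is a modulus of continuity of $F$. This is never of larger order than $(\log p/n)^{1/2}$, and it is $q^{1/2}(\log p)/n$ for uniform or exponential errors. For bounded designs and every log-concave $F$ the condition is optimal up to a constant, even among procedures that know $F$ and $q$.

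*Key words and phrases:* Hellinger modulus; High dimensional data; Model selection consistency; Non-regular errors; Oracle property.

## 1. Introduction

When a data set has more predictors than observations, a basic question is how strong an effect must be before it can be told apart from the many null effects. The answer depends on the error distribution, which is rarely known. In this article we study this question for a sparse linear model with a deterministic design.

The usual tool is penalized regression. For the quadratic loss and sub-Gaussian errors, iteratively reweighted $L_1$ penalties recover signals of order $(\log p/n)^{1/2}$ (Zhang, 2013). Tan et al. (2022) reach this order without moment conditions by smoothing the check function, and Moon and Zhou (2022) do so for composite quantile regression. Both articles use a random design, a smooth error density and a sample size that grows faster than linearly in $q$. Dai, Müller and Carroll, abbreviated DMC below, combine $K$ penalized estimators with different losses by a vote. Their Theorem 1 gives model selection consistency if at least half of the losses satisfy regularity conditions tied to the error distribution, the penalty weights are suitable, and the smallest signal is of larger order than $(q/n)^{1/2}$.

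A second line of work adapts the loss to the data. Feng et al. (2024) learn the best convex loss by monotone score matching in regular models of fixed dimension. For uniform errors, Yi and Neykov (2024) obtain fast estimation rates, also with an $L_1$ penalty. For symmetric log-concave errors, Wang and Gao (2026) attain the Hellinger modulus in the location model. Compton and Schramm (2026) attain it, up to logarithms, in unpenalized regression with a random design. These results concern estimation. Thresholding an estimator at its $L_2$ error requires signals $q^{1/2}$ times larger than those treated here.

We modify the voting procedure so that it is consistent for every error distribution, under a signal condition that adapts to that distribution (Theorem 1). We then show that no procedure can do better, apart from a constant, for any log-concave distribution (Theorem 2). To our knowledge, the optimal signal strength for exact selection was not known for this class, or even for uniform errors. It differs qualitatively from the normal case, because it can grow polynomially with $q$.

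Section 2 contains the model, the method and the two theorems. Section 3 covers computation, Section 4 gives examples and Section 5 concludes. The design assumption and all proofs are in the Supplementary Material that follows.

## 2. Variable selection with learned loss functions

We write $\|v\|$, $\|v\|_1$ and $\|v\|_\infty$ for the usual norms and $\|v\|_0$ for the size of $\mathrm{supp}(v)$. A vector is $s$-sparse if $\|v\|_0\le s$. The model is
$$Y_i=X_i^{\rm T}\vartheta+\varepsilon_i\qquad(i=1,\dots,n),\tag{2.1}$$
with deterministic $X_i\in\mathbb R^p$ and independent errors with a common distribution $F$. Nothing is assumed about $F$. We may therefore absorb the intercept into the errors and center the predictors, so that $\sum_{i=1}^nX_i=0$. Let $\mathcal Q=\mathrm{supp}(\vartheta)$ and $q=|\mathcal Q|\ge1$. Let $B$ be an integer with $|X_{ij}|\le B$ for all $i,j$. All of $p,q,B$ and $F$ may depend on $n$.

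### 2.1 Limitations of fixed loss functions

Two obstacles motivate the method. First, the information in $F$ may be concentrated near an endpoint of its support, at a scale that shrinks with $n$. Check functions at fixed levels do not use it. Second, selection requires control of single coordinates. With a deterministic design and asymmetric errors, M-estimators can have a bias that matters once $q$ is large (Mammen, 1989).

To measure the information available to convex losses, let $\Psi$ be the set of non-decreasing functions from $\mathbb R$ to $[-1/2,1/2]$. For $r,x>0$ define
$$J_F(r)=\sup_{\psi\in\Psi}E\{\psi(\varepsilon_1+r)-\psi(\varepsilon_1)-\psi(\varepsilon_1+r)^2-\psi(\varepsilon_1)^2\},\tag{2.2}$$
$$\omega_F(x)=\sup\{r>0:J_F(r)\le x\},\qquad\sup\emptyset=0 .$$
Both functions are non-decreasing and unaffected by translations of $F$. If $F$ has a density $f$, put $H^2(r)=\int\{f^{1/2}(y-r)-f^{1/2}(y)\}^2dy$.

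**Proposition 1.**

*(a) For every $F$ and $x<1/128$, we have $\omega_F(x)\le6\,\mathrm{IQR}(F)\,x^{1/2}$, where* IQR *is the interquartile range.*

*(b) If $\varepsilon_1\ge y_0$ almost surely, then $J_F(r)\ge\mathrm{pr}(\varepsilon_1<y_0+r)/4$.*

*(c) If $F$ has a log-concave density, then $H^2(r)/4\le J_F(r)\le H^2(r)/2$. Moreover, $\omega_F(y)\le4(y/x)\,\omega_F(x)$ for $0<x\le y<1/4$.*

For log-concave errors, $\omega_F$ is thus equivalent to the Hellinger modulus of Donoho and Liu (1991).

### 2.2 Proposed method

The inputs are an integer $A$, a number $L\ge\log\max(n,p)$, a power of two $\bar s\ge q$ and a numerical tolerance $\rho>0$. Let $m=\lfloor n/3\rfloor$. Each of $K$ voters relabels the observations by its own uniform random permutation and performs the following steps. If a minimum below is not attained, the zero vector is used.

**Step 1: learning a loss.** For each $s\in\{1,2,4,\dots,\bar s\}$ put $h=AB^2sL/n$. Start from $\theta=0$ and $r=\max\{A(\max_{i\le m}Y_i-\min_{i\le m}Y_i),\rho\}$, and repeat (a)–(c).

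(a) Maximize (2.2) with $F$ replaced by the empirical distribution of $\{Y_i-X_i^{\rm T}\theta:i\le m\}$. Call the maximum $\widehat J$ and a maximizer $\widehat\psi$. Stop if $\widehat J<Ah$ or $r<\rho$.

(b) Define a convex loss $\ell$ and a tuning parameter $\lambda$ by
$$\ell'(x)=\frac1{8r}\int_{-4r}^{4r}\widehat\psi(x+t)\,dt,\qquad\lambda=(\widehat Jh/s)^{1/2}.\tag{2.3}$$
Store $(\theta,r,\ell,\lambda)$.

(c) Minimize $m^{-1}\sum_{i\le m}\ell(Y_i-X_i^{\rm T}\theta)+\lambda\|\theta\|_1$. Keep the $s$ entries of the solution that are largest in absolute value as the new $\theta$, and halve $r$.

Denote the last stored values by $(\widetilde\theta_s,r_s,\ell_s,\lambda_s)$, and let $\tau_s=r_s/s^{1/2}$. Choose the largest $s$ for which more than $s/3$ entries of $\widetilde\theta_s$ exceed $\tau_s$ in absolute value, or $s=1$ if there is none. We drop this index from now on.

**Step 2: symmetrizing the design.** For $i\le m$ put
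$$\bar X_i=(X_{m+i}+X_{2m+i})/2,\qquad Z_i=(X_{m+i}-X_{2m+i})/2 .$$
Draw independent $\xi_i$, uniform on $[-1,1]$, with signs $\sigma_i$. Let $Y_i^*=Y_{m+i}$ if $\sigma_i=1$, and $Y_i^*=Y_{2m+i}$ otherwise. The voter's objective is
$$\mathcal L(\theta)=m^{-1}\sum_{i\le m}|\xi_i|\,\ell(Y_i^*-\bar X_i^{\rm T}\widetilde\theta-\sigma_iZ_i^{\rm T}\theta).\tag{2.4}$$

**Remark 1.** If $\varepsilon_i^*$ is the error of the selected response, then
$$Y_i^*-\bar X_i^{\rm T}\widetilde\theta=\sigma_iZ_i^{\rm T}\vartheta+e_i,\qquad e_i=\varepsilon_i^*+\bar X_i^{\rm T}(\vartheta-\widetilde\theta).\tag{2.5}$$
The $e_i$ are independent of $\xi=(\xi_1,\dots,\xi_m)$. Hence the error of the estimator restricted to $\mathcal Q$ is an odd function of $\xi$, whatever the design, the loss and $F$ may be. This removes the bias and is the main new device. Step 1(a) is a finite-difference version of the score matching of Feng et al. (2024). It remains meaningful when the Fisher information is infinite.

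### 2.3 Variable selection with a weighted $L_1$ penalty

Starting from $\theta^{(0)}=0$, the voter runs the reweighting scheme of Zhang (2013),
$$\theta^{(t+1)}\in\arg\min_\theta\Big\{\mathcal L(\theta)+\lambda\sum_{j=1}^pd_j^{(t)}|\theta_j|\Big\},\qquad d_j^{(t)}=I(|\theta_j^{(t)}|\le\tau).\tag{2.6}$$
Let $\widehat\vartheta_k$ be the $k$th voter's result after $2+\log_2s$ iterations. Let $\widehat\vartheta_k^o$ be its oracle estimator, which minimizes (2.4) subject to $\mathrm{supp}(\theta)\subset\mathcal Q$. As in DMC, the model selected with threshold $\alpha\in\{1,\dots,K\}$ is
$$\widehat{\mathcal Q}(\alpha)=\Big\{j:\sum_{k=1}^KI(\widehat\vartheta_{kj}\ne0)\ge\alpha\Big\}.$$

Our only regularity condition is Assumption 1 in Section S1. It bounds the sparse eigenvalues and a truncated fourth moment of the design in terms of a constant $M$.

**Theorem 1.** *There are constants $A_0$ and $C$, depending only on $M$, with the following property. Suppose that $A\ge A_0$, $A^4B^2\bar sL\le n$ and Assumption 1 holds. Let $F$ be arbitrary, and suppose that*
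$$\min_{j\in\mathcal Q}|\vartheta_j|\ge6\,q^{-1/2}\max\{\omega_F(A^3B^2qL/n),\ \rho\}.\tag{2.7}$$
*Then $\mathrm{pr}\{\widehat\vartheta_k=\widehat\vartheta_k^o,\ \mathrm{supp}(\widehat\vartheta_k)=\mathcal Q\}\ge1-Ce^{-L}$ for every $k$. Further, for all $K$ and $\alpha$,*
$$\mathrm{pr}\{\widehat{\mathcal Q}(\alpha)=\mathcal Q\}\ge1-\frac{CKe^{-L}}{\min(\alpha,K-\alpha+1)}.\tag{2.8}$$

**Remark 2.** The tolerance $\rho$ can be arbitrarily small, and we ignore it in the discussion. By Proposition 1(a), condition (2.7) holds whenever
$$\min_{j\in\mathcal Q}|\vartheta_j|\ge36A^{3/2}B\,\mathrm{IQR}(F)\,(L/n)^{1/2}.$$
For bounded designs with $p\ge n$, the order $(\log p/n)^{1/2}$ is therefore reached without a density, a moment or symmetry, and with $n$ of order $q\log p$. In comparison, the oracle property in Tan et al. (2022), who allow heteroscedastic errors, needs $n$ of at least the order $q^2\log p$. The bound $\bar s$ does not enter (2.7), so it can be taken as large as the assumptions permit.

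**Remark 3.** Compared with Theorem 1 of DMC, the conditions linking the losses to $F$ disappear, the weights are constructed from the data, and (2.7) replaces $\min_{j\in\mathcal Q}|\vartheta_j|\gg(q/n)^{1/2}$. The two sets of assumptions are not nested, since ours concerns all sparse directions. DMC instead require weights that are already small on $\mathcal Q$ and bounded away from zero elsewhere. Such weights carry information about $\mathcal Q$, which explains why their condition can fall below the next bound when $q\ll\log p$.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $F$ have a log-concave density, and let the design be arbitrary with $|X_{ij}|\le B$. Suppose that $p\ge16q$, $q\log(p/q)\le n$ and*
$$0<a<B^{-1}q^{-1/2}\,\omega_F\{c_0\,q\log(p/q)/n\}.\tag{2.9}$$
*Then every selection procedure, even one that knows $F$, $q$ and $a$, fails to recover $\mathcal Q$ with probability at least $1/2$ for some $\vartheta$ with $q$ non-zero entries, all of absolute value $a$.*

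**Remark 4.** Let $A$ and $B$ be bounded and let $L=O\{\log(p/q)\}$. The latter holds, for instance, if $L=\log p$, $p\ge n$ and $q=O(n^\nu)$ with $\nu<1$. By Proposition 1(c), the bounds (2.7) and (2.9) then differ by a bounded factor that does not depend on $F$. Under the conditions of Theorem 1, the optimal signal strength for every log-concave $F$ is therefore of order
$$q^{-1/2}\,\omega_F(q\log p/n),$$
and a single procedure attains it for all of them.

## 3. Implementation

Step 1(a) is an isotonic regression. Attach the label $-1/2$ to each residual and the label $1/2$ to each residual increased by $r$. Completing the squares in (2.2) shows that $\widehat\psi$ is the non-decreasing least squares fit to these labels, extended as a step function. The loss (2.3) is then a positive combination of smoothed check functions plus a linear term.

All other optimizations are convex. For each $s$, Step 1 solves at most $1+\log_2(r_0/\rho)$ of them, where $r_0$ is the starting radius. The voters can be run in parallel. The purpose of the vote is to reduce dependence on the auxiliary random numbers. With $\alpha=\lceil K/2\rceil$, the error bound in (2.8) is at most $2Ce^{-L}$ for every $K$.

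## 4. Examples

Table 1 evaluates (2.7) in the setting of Remark 4. The orders of $H^2(r)$ as $r\to0$ are classical (Ibragimov and Has'minskii, 1981). The last two rows use parts (b) and (a) of Proposition 1.

*Table 1: Signal strength sufficient for exact selection.*

| Errors | Order of $J_F(r)$ | Signal strength | Optimal by Theorem 2 |
|---|---|---|---|
| Normal, double exponential | $r^2$ | $(\log p/n)^{1/2}$ | yes |
| Triangular | $r^2\log(1/r)$ | $(\log p/n)^{1/2}[\log\{n/(q\log p)\}]^{-1/2}$ | yes |
| Gamma with shape $\nu\in(1,2)$ | $r^\nu$ | $q^{1/\nu-1/2}(\log p/n)^{1/\nu}$ | yes |
| Uniform, exponential | $r$ | $q^{1/2}(\log p)/n$ | yes |
| Pareto with any index | at least $r$ | $q^{1/2}(\log p)/n$ | not covered |
| Any fixed distribution | at least $r^2$ | $(\log p/n)^{1/2}$ | not in general |

For uniform errors, the requirement is smaller than $(q/n)^{1/2}$ by the factor $n^{1/2}/\log p$.

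## 5. Concluding remarks

Learning the loss and symmetrizing the design make selection by voting consistent for all error distributions, and optimal in order for all log-concave ones. The constants are not optimized and we report no simulations, so a practical choice of $A$ remains to be studied. For normal covariates, $B$ grows like $L^{1/2}$, and the two theorems match only up to powers of $L$. Outside the log-concave class, non-convex losses may detect weaker signals.

## Supplementary Material

### S1. Assumption

**Assumption 1.** For some $M\ge1$, every unit vector $v$ with $\|v\|_0\le AB^2\bar s$ satisfies
$$\frac1n\sum_{i=1}^n(X_i^{\rm T}v)^2\ge\frac1M,\qquad\frac1n\sum_{i=1}^n(X_i^{\rm T}v)^2\min\Big\{(X_i^{\rm T}v)^2,\frac n{L\|v\|_0}\Big\}\le M .$$

No irrepresentable condition is involved. Suppose that the rows arise by centering independent copies of a mean-zero sub-Gaussian vector with a well-conditioned covariance matrix. At the sample size of Theorem 1, the assumption then holds with probability $1-O(e^{-L})$, for an $M$ not depending on $A$.

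Indeed, the first inequality is the standard sparse eigenvalue bound. For the second, fix $j=\|v\|_0$ and $T=n/(jL)$. Let $\phi(x)=x^4$ if $x^2\le T$, and $\phi(x)=2Tx^2-T^2$ otherwise. This convex function is within a factor two of $x^2\min(x^2,T)$. Before centering, $E\exp\{c\phi(X_i^{\rm T}v)/T\}\le e^{C/T}$, so $\sum_{i=1}^n\phi(X_i^{\rm T}v)\le C'n$ except with probability $e^{-5jL}$. Take a union bound over $j$ and over $1/2$-nets of all $j$-dimensional coordinate spheres. Convexity extends the bound to the spheres and to the centered rows.

### S2. Proofs

The positive constants $c,C$ may change from line to line. They depend only on $M$, never on $A$, $B$ or $F$. We take $A$ large relative to them. Unmarked sums run over $i=1,\dots,m$ in the labeling of one voter.

For a given $s$, put $\kappa=AB^2s$, so that $h=\kappa L/n\le A^{-3}$. Assumption 1 gives, for $\kappa$-sparse unit vectors $v$,
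$$\frac1n\sum_{i=1}^n(X_i^{\rm T}v)^2\le1+M,\qquad\frac1n\sum_{i=1}^n(X_i^{\rm T}v)^2\min\{(X_i^{\rm T}v)^2,1/h\}\le M.\tag{S.1}$$
By Sauer's lemma and a count of supports, half-spaces involving at most $\kappa+1$ of $p+1$ coordinates cut out at most $e^{C\kappa L}$ subsets of any $n$ points. The same holds for intersections of three such half-spaces. We call this the *counting bound*.

#### S2.1 Auxiliary lemmas

For a bounded non-decreasing $\psi$, write $\mu(t)=\int\psi(x+t)\,dF(x)$ and $V(t)=\int\psi(x+t)^2dF(x)$. Write $J=J_F(r)$.

**Lemma 1.** *For all $t$,*
$$\mu(t+r)-\mu(t)\le2[J\{V(t+r)+V(t)\}]^{1/2}.\tag{S.2}$$
*If $\psi\in\Psi$ and $V(t_0)\le CJ$ for some $|t_0|\le r$, then*
$$V(t+a)+|\mu(t+a)-\mu(t+a')|\le C'J(1+t^2/r^2)\qquad(t\in\mathbb R;\ |a|,|a'|\le5r).\tag{S.3}$$

*Proof.* Clipping $y$ to $[-1/2,1/2]$ decreases neither $y-y^2$ nor $-y-y^2$. The supremum in (2.2) may therefore be taken over all bounded non-decreasing functions. Inserting $\beta\psi(\cdot+t)$ and optimizing over $\beta>0$ gives (S.2).

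For $\psi\in\Psi$, write $V=V_++V_-$ according to the positive and negative parts of $\psi$. Apply (S.2) to $\psi_+^2$ and to $-\psi_-^2$, and use $\psi_\pm^4\le\psi_\pm^2$. This yields $|V_\pm^{1/2}(t+r)-V_\pm^{1/2}(t)|\le2J^{1/2}$. Since $V_\pm$ are monotone, $V(t)\le CJ(1+t^2/r^2)$. At most ten applications of (S.2) now bound the increment of $\mu$. ∎

Let $\mathcal G$ consist of the mixtures of indicators of intervals, with total mixing mass at most one. For $\psi\in\Psi$ and $a\ge a'$, integration over level sets shows that $\mathcal G$ contains $\psi(\cdot+a)-\psi(\cdot+a')$ and $\psi(\cdot+a)^2+\psi(\cdot+a')^2$.

**Lemma 2.** *There are a constant $c_1>0$ and an event $\mathcal E$, determined by the permutation and $\varepsilon_1,\dots,\varepsilon_m$, such that $\mathrm{pr}(\mathcal E)\ge1-Ce^{-L}$ and the following hold on $\mathcal E$ for all $s$ in Step 1.*

*(i) For every $\kappa$-sparse unit $v$, each of the inequalities $X_i^{\rm T}v\ge c_1$ and $Z_i^{\rm T}v\ge c_1$ holds for at least $cm$ indices $i\le m$.*

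*(ii) Let $g\in\mathcal G$, $b\in[-\infty,\infty)$, and let $\delta,v$ be $\kappa$-sparse. Put $P=m^{-1}\sum g(\varepsilon_i+X_i^{\rm T}\delta)I(X_i^{\rm T}v\ge b)$, and let $\bar P$ be the same expression with each $\varepsilon_i$ integrated out. For all these choices, $P\le2\bar P+Ch$ and $\bar P\le2P+Ch$.*

*(iii) For every non-decreasing $\psi$,*
$$\Big\|m^{-1}\sum X_i\psi(\varepsilon_i)\Big\|_\infty\le CB(L/n)^{1/2}\Big\{m^{-1}\sum\psi(\varepsilon_i)^2\Big\}^{1/2}.$$

*(iv) $\max_{i\le m}Y_i-\min_{i\le m}Y_i\ge c\|\vartheta\|$.*

*Proof.* (i) Let $u$ be the value of $X_i^{\rm T}v$ in a row drawn uniformly from all $n$ rows. Assumption 1 gives $E\{u^2I(u^2>2M^2)\}\le1/(2M)$, and hence $E|u|\ge c$. Also $Eu=0$ and $Eu^2\le C$. By the Paley–Zygmund inequality, the row sets $I_\pm=\{i:\pm X_i^{\rm T}v\ge c_1\}$ each have at least $cn$ elements for a suitable $c_1$.

Count the first $m$ rows that lie in $I_+$, and the pairs of Step 2 that lie in $I_+\times I_-$. Both counts have mean at least $cm$ and change by at most two under a transposition. By the bounded differences inequality for permutations, each falls below half its mean with probability at most $e^{-cn}$. The counting bound and $\kappa L\le n/A^3$ permit a union bound.

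(ii) Condition on the permutation, and first let $g$ indicate an interval. Put $N=mP$, and let $N'$ be computed from an independent copy of the errors. By Jensen's inequality, both $E\exp\{\sup(N-2EN)/4\}$ and $E\exp\{\sup(EN-2N)/4\}$ are at most $E\exp\{\sup(N-2N')/4\}$.

Swap each error with its copy independently with probability $1/2$. Given the two samples, there are at most $e^{C\kappa L}$ membership patterns. For each pattern, the expectation over the swaps is a product of factors equal to $1$, $e^{-1/4}$ or $(e^{1/4}+e^{-1/2})/2<1$. The exponential moment is thus at most $e^{C\kappa L}$. Markov's inequality proves both claims except with probability $2e^{-2L}$ for each $s$. Integration extends them to $\mathcal G$.

(iii) Fix a column, and list its first $m$ entries as $z_1,\dots,z_m$ in increasing order of the errors, breaking ties by label. The relabeled errors are independent of the permutation. Thus $z$ is a sample without replacement from a centered population bounded by $B$. Splitting $\psi$ into its positive and negative parts and reversing the order if necessary, it suffices to show
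$$\Big|\sum a_iz_i\Big|\le CBL^{1/2}\|a\|\qquad\text{for all }a_1\ge\dots\ge a_m\ge0 .$$

Write $z_i=\eta_i+\zeta_i$, where $\zeta_i=-(z_1+\dots+z_{i-1})/(n-i+1)$ is the conditional mean given the past. Hoeffding's inequality for sampling without replacement gives $\|\zeta\|\le CBL^{1/2}$ except with probability $e^{-2L}$.

Let $T_l$ be the largest absolute partial sum of the $\eta_i$ within the block $2^l\le i<2^{l+1}$. Summation by parts and $\sum_l2^la_{2^l}^2\le2\|a\|^2$ give
$$\Big|\sum a_i\eta_i\Big|\le\sum_la_{2^l}T_l\le\|a\|\Big(2\sum_l2^{-l}T_l^2\Big)^{1/2}.$$
Since $|\eta_i|\le2B$, the maximal Azuma inequality shows that $\exp\{2^{-l}T_l^2/(16B^2)\}$ has expectation at most 3, conditionally on the earlier blocks. The product over all blocks therefore has expectation at most $3n^2$. Hence $\sum_l2^{-l}T_l^2\le CB^2L$ except with probability $e^{-2L}$. Take a union bound over the columns.

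(iv) Apply (i) to $v=\pm\vartheta/\|\vartheta\|$. Except with probability $2^{1-cm}$, the first group of rows contains an error at least as large as a fixed median of $F$, and the second contains one at most as large. ∎

**Lemma 3.** *On $\mathcal E$, consider Step 1(a) with $s\ge q$ and an $s$-sparse $\theta$ satisfying $\|\theta-\vartheta\|\le A^{-1/4}r$. Then*
$$cJ-Ch\le\widehat J\le8J+Ch.\tag{S.4}$$
*If also $\widehat J\ge Ah$, then $cJ\le\widehat J\le CJ$, the function $\widehat\psi$ satisfies (S.3), and*
$$cJ\le\int\gamma\,dF\le CJ,\qquad\text{where }\gamma(x)=\widehat\psi(x+2r)-\widehat\psi(x-2r).\tag{S.5}$$

*Proof.* The residuals are $\varepsilon_i+u_i$ with $u_i=X_i^{\rm T}(\vartheta-\theta)$. By (S.1), $m^{-1}\sum u_i^2\le CA^{-1/2}r^2$. For $\psi\in\Psi$, write the empirical criterion as $D-W$, where $D$ averages the increments and $W$ averages the two squares. Their integrated versions are
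$$\bar D=m^{-1}\sum\{\mu(u_i+r)-\mu(u_i)\},\qquad\bar W=m^{-1}\sum\{V(u_i+r)+V(u_i)\}.$$
By (S.2) and the Cauchy–Schwarz inequality, $\bar D\le2(J\bar W)^{1/2}$. Lemma 2(ii) then gives
$$D-W\le4(J\bar W)^{1/2}-\bar W/2+Ch\le8J+Ch .$$

For the lower bound, take $\psi\in\Psi$ whose criterion in (2.2) is at least $J/2$. Then $\mu(r)-\mu(0)\ge J/2$. Since the criterion is non-negative, (S.2) forces $V(r)+V(0)\le4J$, so (S.3) holds. Choose $t_1\in\{0,r/2\}$ with $\mu(t_1+r/2)-\mu(t_1)\ge J/4$. For the translate $\psi(\cdot+t_1-r/4)$, every row with $|u_i|\le r/4$ has an expected increment of at least $J/4$. Hence $\bar D\ge J/8$ and $\bar W\le CJ$. Multiplying this translate by $\beta\in(0,1)$ gives $\widehat J\ge\beta J/16-C\beta^2J-Ch$. A small fixed $\beta$ proves (S.4).

Now let $\widehat J\ge Ah$. Then (S.4) gives $cJ\le\widehat J\le CJ$. The function $\widehat\psi$ is optimal among its positive multiples, so $D=2\widehat J$ and $W=\widehat J$. By Lemma 2(ii), $\bar D\ge cJ$ and $\bar W\le CJ$. At least half of the rows have $|u_i|\le r$, so one of these has $V(u_i)\le CJ$. Lemma 1 yields (S.3), and with it the upper bound in (S.5).

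By (S.3), the rows with $|u_i|>r$ contribute at most $CA^{-1/2}J$ to $\bar D$. The other rows contribute at most $\int\gamma\,dF$. This proves the lower bound in (S.5). ∎

Whenever $\widehat J\ge Ah$ in Lemma 3, definition (2.3) gives
$$cB(AJL/n)^{1/2}\le\lambda\le CJ(As)^{-1/2},\qquad mJ\ge cA\kappa L,\tag{S.6}$$
$$\ell''(x+t)\ge\gamma(x)/(8r)\quad\text{for all }x\text{ and almost all }|t|\le2r.\tag{S.7}$$

The next lemma is deterministic. It passes from sparse to approximately sparse vectors by Maurey's sampling argument, as in Oliveira (2016).

**Lemma 4.** *Let $q\le s$, $\mathrm{supp}(\theta^o)\subset\mathcal Q$ and $\mathcal R(\theta)=m^{-1}\sum f_i\{z_i^{\rm T}(\theta-\theta^o)\}$, where $\|z_i\|_\infty\le B$. Let each $f_i$ be convex with a Lipschitz derivative, and let $f_i''\ge w_i/(8r)\ge0$ almost everywhere on $[-r/2,r/2]$. Assume that, for all $\kappa$-sparse unit $v$,*
$$m^{-1}\sum w_i\le CJ,\qquad m^{-1}\sum w_iI(z_i^{\rm T}v\ge c_1)\ge cJ.\tag{S.8}$$
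*Let $S\subset\{1,\dots,p\}$ satisfy $N=|S\triangle\mathcal Q|\le s$, and let $0<\lambda\le CJ(As)^{-1/2}$. Suppose that $\|\nabla\mathcal R(\theta^o)\|_\infty\le\lambda/2$ and that this gradient vanishes on $S\cap\mathcal Q$. Then $\mathcal R(\theta)+\lambda\sum_{j\notin S}|\theta_j|$ has a minimizer, and every minimizer satisfies*
$$\|\theta-\theta^o\|\le C'r\{N/(As)\}^{1/2}.$$

*Proof.* Put $\varphi(x)=\min(x^2,1)$. Let $\|v\|=1$ and $\|v\|_1\le6s^{1/2}$. Let $\widetilde v$ be the average of $\kappa$ independent vectors, each equal to $\|v\|_1\mathrm{sign}(v_j)$ times the $j$th basis vector with probability $|v_j|/\|v\|_1$. Then $E\|\widetilde v-v\|^2$ and all $E\{z_i^{\rm T}(\widetilde v-v)\}^2$ are at most $36/A$. In particular, $\|\widetilde v\|\ge1/2$ with probability at least $1/2$. Since $\varphi(x)\ge\varphi(y)/2-(x-y)^2$, condition (S.8) gives
$$m^{-1}\sum w_i\varphi(z_i^{\rm T}v)\ge cJ-CJ/A\ge cJ/2.\tag{S.9}$$

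Let $\theta=\theta^o+\Delta$ have a penalized objective no larger than that of $\theta^o$. Put $\mathcal B=\mathcal R(\theta)-\mathcal R(\theta^o)-\nabla\mathcal R(\theta^o)^{\rm T}\Delta\ge0$. The conditions on the gradient imply
$$\mathcal B+\tfrac12\lambda\|\Delta_{(S\cup\mathcal Q)^c}\|_1\le\tfrac32\lambda\|\Delta_{S\triangle\mathcal Q}\|_1 .$$
Hence $\|\Delta\|_1\le4\|\Delta_{S\cup\mathcal Q}\|_1\le6s^{1/2}\|\Delta\|$ and $\mathcal B\le\frac32\lambda N^{1/2}\|\Delta\|$.

On the other hand, $f_i(t)-f_i(0)-f_i'(0)t\ge w_i\min(t^2,r|t|)/(32r)$. With (S.9), this gives $\mathcal B\ge c(J/r)\min(\|\Delta\|^2,r\|\Delta\|)$. Therefore
$$\min(\|\Delta\|,r)\le Cr\{N/(As)\}^{1/2}<r .$$
This proves the bound. It also shows that the sublevel set is compact, so a minimizer exists. ∎

#### S2.2 Proof of Theorem 1

**Part 1: the outcome of Step 1.** Work on $\mathcal E$ and fix $s\ge q$. We claim that $\|\theta-\vartheta\|\le A^{-1/4}r$ at every pass through (a). At the first pass this follows from Lemma 2(iv). That pass does not stop, because $r$ exceeds the range of the residuals and so $\widehat J=1/2$.

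Suppose that the claim holds at a pass that does not stop. We have $\ell'(x)^2\le\widehat\psi(x+4r)^2+\widehat\psi(x-4r)^2$. Lemmas 2(ii) and 3 therefore give $m^{-1}\sum\ell'(\varepsilon_i)^2\le CJ$. By Lemma 2(iii) and (S.6), the gradient at $\vartheta$ of the loss in (c) has sup-norm at most $\lambda/2$. By Lemma 2(i), (ii) and (S.5), condition (S.8) holds for $z_i=X_i$ and $w_i=\gamma(\varepsilon_i)$.

In view of (S.7), Lemma 4 applies with $\theta^o=\vartheta$ and $S=\emptyset$. It bounds the error of the minimizer by $CA^{-1/2}r$. Keeping the $s$ largest entries at most doubles this error, which is then below $A^{-1/4}r/2$. The claim follows by induction.

The loop stops at radius $r_s/2$. There either $r_s/2<\rho$, or $J_F(r_s/2)\le CAh$ by (S.4). Consequently
$$\|\widetilde\theta_s-\vartheta\|\le A^{-1/4}r_s,\qquad r_s\le2\max\{\omega_F(CA^2B^2sL/n),\rho\}.\tag{S.10}$$
For $q\le s<4q$, condition (2.7) thus gives $\min_{j\in\mathcal Q}|\vartheta_j|\ge3\tau_s$.

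By (S.10), at most $A^{-1/2}s$ coordinates of $\widetilde\theta_s$ have an error of $\tau_s$ or more. If $s\ge4q$, at most $s/4+A^{-1/2}s\le s/3$ entries exceed $\tau_s$ in absolute value. For the power of two in $[q,2q)$, at least $q-A^{-1/2}s>s/3$ entries do. The selected $s$ therefore lies in $[q,4q)$.

**Part 2: curvature of (2.4).** Condition on the permutation and on $\varepsilon_1,\dots,\varepsilon_m$, within $\mathcal E$. This fixes $s,\widetilde\theta,r,\ell,\lambda$ and the corresponding $\widehat\psi$ and $\gamma$. The $\varepsilon_i^*$ are independent with law $F$, and they are independent of $\xi$. With $e_i$ as in (2.5), put
$$a_i=\bar X_i^{\rm T}(\vartheta-\widetilde\theta)/r,\qquad\gamma_i=\gamma(\varepsilon_i^*)I(|a_i|\le1),\qquad w_i=|\xi_i|\gamma_i,$$
$$U_i=\widehat\psi(e_i+5r)-\widehat\psi(e_i-5r)+\widehat\psi(e_i+5r)^2+\widehat\psi(e_i-5r)^2 .$$

By (S.1) and (S.10), at most $CA^{-1/2}m$ indices have $|a_i|>1$. By Lemma 2(i) and (S.5), the sum of the $w_i\in[0,1]$ over each set $\{i:Z_i^{\rm T}v\ge c_1\}$ in (S.8) has mean at least $cmJ$. The full sum has mean at most $CmJ$. Chernoff's inequality, the counting bound and (S.6) show that (S.8) holds for $z_i=Z_i$, except with probability $e^{C\kappa L-cmJ}\le e^{-L}$.

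Next, $U_i\le2$, $J\ge h$ and (S.3) give $EU_i\le CJ\{1+\min(a_i^2,1/h)\}$. For real $a,b$,
$$b^2\min(a^2,1/h)\le a^2\min(a^2,1/h)+b^2\min(b^2,1/h).$$
Both $|\bar X_i^{\rm T}v|$ and $|Z_i^{\rm T}v|$ are at most $\max(|X_{m+i}^{\rm T}v|,|X_{2m+i}^{\rm T}v|)$. Hence (S.1) yields $\sum EU_i\,(Z_i^{\rm T}v)^2\le CmJ$ for all $(s+1)$-sparse unit $v$.

We use the matrix Chernoff inequality (Tropp, 2012). For a sum of independent positive semidefinite $d\times d$ matrices with norms at most $R$, the largest eigenvalue exceeds $x$ with probability at most $de^{-x/R}$, provided $x$ is at least $e^2$ times the norm of the expected sum. Apply it on each index set $\mathcal Q\cup\{j\}$, with $R=2B^2(s+1)$ and $x=CmJ$. By (S.6), except with probability $e^{-L}$,
$$m^{-1}\sum U_i(Z_i^{\rm T}v)^2\le CJ\|v\|^2\quad\text{whenever }|\mathrm{supp}(v)\setminus\mathcal Q|\le1.\tag{S.11}$$

**Part 3: the oracle estimator.** Condition further on errors $\varepsilon^*$ satisfying (S.11). Let $\Xi\subset[-1,1]^m$ be the set of $\xi$ for which (S.8) holds. It is symmetric about zero. Write $[t]$ for $t$ clipped to $[-r,r]$. For $\delta$ supported in $\mathcal Q$, define
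$$g_i(t,\xi_i)=-\xi_i\,\ell'(e_i-\sigma_i[t])+\frac{\gamma_i}{8r}(t-[t]),\qquad G(\delta,\xi)=m^{-1}\sum Z_i\,g_i(Z_i^{\rm T}\delta,\xi_i).$$
These functions have four properties.

1. If $\max_i|Z_i^{\rm T}\delta|\le r$, then $G(\delta,\xi)=\nabla\mathcal L(\vartheta+\delta)$, by (2.5).
2. $G(-\delta,-\xi)=-G(\delta,\xi)$.
3. The slope of $g_i$ in $t$ lies between $w_i/(8r)$ and $U_i/(8r)$, by (2.3) and (S.7).
4. In $\xi_i$, the function $g_i$ is continuous and linear on each side of zero, with absolute slopes at most $U_i^{1/2}$.

By property 3 and (S.8), for $\xi\in\Xi$ the subvector $G_{\mathcal Q}(\cdot,\xi)$ is the gradient of a strongly convex function with modulus $cJ/r$. It has a unique zero $\widehat\delta(\xi)$. Properties 3 and 4, (S.11) and the Cauchy–Schwarz inequality give, for every $j$,
$$\|G_{\mathcal Q\cup\{j\}}(\delta,\xi)-G_{\mathcal Q\cup\{j\}}(\delta',\xi')\|\le C(J/r)\|\delta-\delta'\|+C(J/m)^{1/2}\|\xi-\xi'\| .$$
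For $\xi,\xi'\in\Xi$, strong convexity now yields
$$c(J/r)\|\widehat\delta(\xi)-\widehat\delta(\xi')\|\le\|G_{\mathcal Q}\{\widehat\delta(\xi'),\xi\}\|\le C(J/m)^{1/2}\|\xi-\xi'\| .$$
Hence the real functions $\widehat\delta_j(\xi)$, $Z_i^{\rm T}\widehat\delta(\xi)$ and $G_j\{\widehat\delta(\xi),\xi\}$ are Lipschitz on $\Xi$, with respective constants
$$Cr(mJ)^{-1/2},\qquad CBs^{1/2}r(mJ)^{-1/2},\qquad C(J/m)^{1/2}.$$
By property 2, all of them are odd.

An odd $\Lambda$-Lipschitz function on $\Xi$ has an odd $\Lambda$-Lipschitz extension to the cube: take any extension with the same constant, and then take its odd part. This extension has mean zero. The uniform law on $[-1,1]$ is the image of the standard normal law under the contraction $2\Phi-1$. By Gaussian concentration, the extension exceeds $2\Lambda L^{1/2}$ in absolute value with probability at most $2e^{-2L}$. Lei et al. (2018) use related functional inequalities for M-estimators, applied to the errors rather than to auxiliary signs.

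Take a union bound over the at most $2p+m$ functions, and use (S.6) and Part 2. With overall probability at least $1-Ce^{-L}$, we have $\xi\in\Xi$ and
$$\|\widehat\delta\|_\infty\le\frac{C\tau}A\le\tau,\qquad\max_i|Z_i^{\rm T}\widehat\delta|\le\frac{Cr}A\le\frac r2,\qquad\|G(\widehat\delta,\xi)\|_\infty\le\frac{C\lambda}{A^{1/2}}\le\frac\lambda2.\tag{S.12}$$
By property 1, $\vartheta+\widehat\delta$ is a stationary point of $\mathcal L$ restricted to $\mathcal Q$. This restriction is convex, and it is strongly convex near that point. Thus $\vartheta+\widehat\delta$ is the unique oracle estimator $\widehat\vartheta^o$. By Part 1, $|\widehat\vartheta_j^o|\ge2\tau$ for all $j\in\mathcal Q$.

**Part 4: reweighting and voting.** Let $S_t=\{j:|\theta_j^{(t)}|>\tau\}$ and $N_t=|S_t\triangle\mathcal Q|$, so that $N_0=q\le s$. Suppose that $N_t\le s$. By (S.6)–(S.8) and (S.12), Lemma 4 applies with $\theta^o=\widehat\vartheta^o$, $S=S_t$, $z_i=Z_i$ and
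$$f_i(x)=|\xi_i|\,\ell\{e_i-\sigma_i(Z_i^{\rm T}\widehat\delta+x)\}.$$
It gives $\|\theta^{(t+1)}-\widehat\vartheta^o\|^2\le C\tau^2N_t/A$. Every $j\in S_{t+1}\triangle\mathcal Q$ contributes at least $\tau^2$ to the left-hand side, so $N_{t+1}\le N_t/2$. Therefore $N_t=0$ at $t=1+\log_2s$, and the next iterate equals $\widehat\vartheta^o$. This proves the first assertion.

The vote can be wrong only if at least $\min(\alpha,K-\alpha+1)$ voters are wrong, as in Proposition 1 of DMC. Markov's inequality for the number of wrong voters gives (2.8). ∎

#### S2.3 Proof of Proposition 1

(a) Let $w>\mathrm{IQR}(F)/2$, and choose an interval $[b-w,b+w]$ of probability at least $1/2$. Let $\psi(y)$ be $y-b$ clipped to $[-2w,2w]$. For $r\le w$ we have $\mu(r)-\mu(0)\ge r/2$ and $V(r)+V(0)\le8w^2$. By (S.2), $J_F(r)\ge r^2/(128w^2)$. Since $J_F$ is monotone, $\omega_F(x)\le w(128x)^{1/2}$. Let $w$ decrease to $\mathrm{IQR}(F)/2$.

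(b) Insert $\psi(y)=-I(y<y_0+r)/2$ in (2.2).

(c) Write $f_r=f(\cdot-r)$. Pointwise maximization in (2.2) gives $\psi=(f_r-f)/\{2(f_r+f)\}$. For log-concave $f$ this is non-decreasing where it is defined, and it extends to a member of $\Psi$. Hence $4J_F(r)=\int(f_r-f)^2/(f_r+f)$, which lies between $H^2(r)$ and $2H^2(r)$.

The function $1-H^2(t)/2=\int(f_tf)^{1/2}$ is even, equals one at zero, and is log-concave by Prékopa's theorem. In particular, $H$ is non-decreasing on $[0,\infty)$. For $r>\omega_F(x)$ and $b=4y/x$, log-concavity gives
$$1-H^2(br)/2\le\{1-H^2(r)/2\}^b\le e^{-bJ_F(r)}<e^{-4y}.$$
Thus $J_F(br)>(1-e^{-4y})/2\ge y$, so $\omega_F(y)\le br$. Let $r$ decrease to $\omega_F(x)$. ∎

#### S2.4 Proof of Theorem 2

The constants in this proof are absolute. Compton and Schramm (2026) give a related lower bound for estimation with a normal design and symmetric errors. In both problems the Kullback–Leibler divergence between translates can be infinite. We handle this with a smoothed reference density.

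Put $r=Baq^{1/2}$. By (2.9) and Proposition 1(c), for small $c_0$,
$$H^2(r)\le4c_0\,q\log(p/q)/n\le1/25 .$$
Suppose that $f(y+r)$ and $f(y-r)$ are both less than $f(y)/2$ for some $y$. Log-concavity then gives $f(x+r)\le f(x)/2$ for $x\ge y$, and $f(x-r)\le f(x)/2$ for $x\le y$. One of these half-lines has probability at least $1/2$. Hence $H^2(r)\ge(1-2^{-1/2})^2/2>1/25$, a contradiction. It follows that $\int_{y-r}^{y+r}f\ge rf(y)/2$ for every $y$.

Let $\bar f=\int f_t\,(2r)^{-1}e^{-|t|/r}dt$. Restricting the integral to $|t-u|\le r$ shows that $f_u\le4e^{1+|u|/r}\bar f$. Monotonicity and the triangle inequality give $H(t)\le(1+|t|/r)H(r)$. By convexity of the squared Hellinger distance,
$$\mathrm{KL}(f_u\|\bar f)\le\int\frac{(f_u-\bar f)^2}{\bar f}\le Ce^{|u|/r}\int(f_u^{1/2}-\bar f^{1/2})^2\le Ce^{|u|/r}(1+|u|/r)^2H^2(r).$$

Form $q$ disjoint groups of $N=\lfloor p/q\rfloor\ge16$ predictors. Independently in each group, choose one predictor uniformly and give it the coefficient $\pm a$ with a fair sign. Then $u_i=X_i^{\rm T}\vartheta$ satisfies $Ee^{tu_i/r}\le e^{t^2/2}$ for all $t$. For small $c_0$, the mutual information between $\mathcal Q$ and the data is therefore at most
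$$\sum_{i=1}^nE\,\mathrm{KL}(f_{u_i}\|\bar f)\le CnH^2(r)\le(q\log N)/4 .$$
The set $\mathcal Q$ is uniform over $N^q$ possibilities. By Fano's inequality, the average error probability of any procedure is at least $1-1/4-(\log2)/(q\log N)\ge1/2$. ∎
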